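# Nearly sharp learning curves of Laplacian regularized least squares regression on a circle with clutter

Claude

*Autonomous unpublished manuscript*

**Abstract** Cao and Chen bounded the generalization error of Laplacian regularized least squares with Gaussian weights of fixed bandwidth. In their bound, unlabeled data leave the learning rate unchanged. We show that the true rate can change from an arbitrarily slow power to a nearly parametric one. For all $0<\alpha<1$ and $0<s<2$, we construct a kernel with complexity exponent $s$ and a single distribution with regularization error of order $\lambda^\alpha$. On this distribution, optimally tuned regularized least squares, clipped or not, has error of order $l^{-2\alpha/(2\alpha+s)}$. The optimally tuned Laplacian scheme, with $l$ labeled and $u$ unlabeled points, has error $\min\{l^{-2\alpha/(2\alpha+s)},\,1/l+l/(l+u)\}$ up to a factor $\log l$. The lower bound covers every deterministic choice of the two regularization parameters. In our examples the input space is the union of a circle and a cube, the kernel vanishes between the two, and the regression function is harmonic on the cube for the limit of the graph Laplacian.

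**Keywords** semi-supervised learning, graph Laplacian, learning rate, lower bound, benign overfitting

**MSC(2020)** 62G08, 68T05

## 1 Introduction

Two basic questions about a semi-supervised algorithm are whether unlabeled data change the speed at which it learns, and how many of them this takes. For the Laplacian regularized least squares algorithm (hereafter, LapRLS) of [4], there is a natural baseline. Removing the graph penalty leaves regularized least squares (hereafter, RLS) with the same kernel.

Cao and Chen [8] studied LapRLS with Gaussian weights of fixed bandwidth. Under a source condition of order $\alpha$ and a covering number condition of order $s$, they obtained the exponent $\alpha/((1+\alpha)(1+s))$. Unlabeled data enter their bound through a subtracted term of lower order. The rates for related schemes in [7, 18] are also of supervised type, and limits on the benefit of Laplacian penalties are given in [12, 13]. Gains from unlabeled data have been proved for methods that resolve the local geometry or the density of the inputs [1, 15, 19]. Transductive rates of order $1/l$ are known for classification on graphs with a small cut [11, 16]. As far as we know, none of these works compares the best tunings of LapRLS and RLS on a fixed distribution, or bounds the error of LapRLS there from below in terms of $u$.

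This paper makes that comparison for the algorithm of [8], on distributions that satisfy the hypotheses of [8]. In Theorem 6.1 we construct a kernel and a distribution, independent of the sample sizes, for which the best expected error of LapRLS is
$$
\min\Big\{l^{-\gamma},\ \frac1l+\frac{l}{l+u}\Big\},\qquad \gamma=\frac{2\alpha}{2\alpha+s},
$$
up to a factor $\log l$. The best error of RLS has order $l^{-\gamma}$, the usual optimal rate for these exponents [20], and clipping does not improve it. Up to logarithms, therefore, unlabeled data bring nothing until $u\approx l^{1+\gamma}$. The error then falls like $l/u$, and it reaches $1/l$ at $u\approx l^2$. No kernel or graph can take LapRLS below the order $1/l$ for a nonzero target with our noise. Theorem 6.2 gives a second example, with one compactly supported radial kernel in high dimension. There RLS suffers from the ambient dimension, while LapRLS attains a one-dimensional rate.

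In both examples a rough signal lives on a circle. The remaining inputs are clutter in a cube, where the regression function is the harmonic extension of the signal, and the kernel does not couple the two parts. RLS must either smooth the signal too much or fit the noise in the cube. With a small graph penalty and many unlabeled points, LapRLS fits that noise by spikes too narrow to matter.

Spikes are a known degeneracy of Laplacian learning [14], and their connection with interpolating estimators was noted in [3]. That narrow spikes can absorb noise is the idea behind benign overfitting [2, 10]. We use both ideas. Our variance bound follows [6, 17] in applying a Gagliardo–Nirenberg inequality at the data points. The main additional difficulty is that the kernel penalty may be arbitrarily small, so that the usual bound on the norm of the estimator is useless. We replace it by a bound that does not involve this penalty.

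## 2 The Laplacian regularized scheme

Let $X\subset\mathbb R^d$ be compact, let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and let $\rho$ be a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. The sample $z$ consists of $l$ pairs $(x_i,y_i)$ drawn from $\rho$ and $u$ points $x_{l+1},\dots,x_N$ drawn from $\rho_X$, all independent. Here $N=l+u$.

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the norm and inner product of $L^2_{\rho_X}$. For $n\in\{l,N\}$ and $t>0$, put
$$
\langle f,g\rangle_n=\frac1n\sum_{j\le n}f(x_j)g(x_j),\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \|f\|_{[t]}^2=\|f\|_2^2+t\|f\|_K^2 .
$$
The empirical variance over all $N$ inputs is $\operatorname{Var}_N$. Empirical quantities are also applied to vectors in $\mathbb R^N$.

Fix $\sigma>0$, and let $W(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ and $w_0=\min_{X\times X}W>0$. The scaled graph Laplacian and its limit are
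$$
L_Nf(x)=\frac1N\sum_{j\le N}W(x,x_j)\big(f(x)-f(x_j)\big),\qquad L_wf(x)=\int W(x,x')\big(f(x)-f(x')\big)\,d\rho_X(x').
$$
Let $Q(f,g)=\langle L_Nf,g\rangle_N$. Then $Q(f):=Q(f,f)=\frac1{2N^2}\sum_{i,j}W(x_i,x_j)(f(x_i)-f(x_j))^2$, so
$$
w_0\operatorname{Var}_N(f)\le Q(f)\le\|f\|_N^2. \tag{2.1}
$$

For $\lambda_1\ge0$, $\lambda_2>0$ and a label vector $y\in\mathbb R^l$, LapRLS minimizes over $\mathcal H_K$ the functional
$$
J_y(f)=F_y(f)+\lambda_2\|f\|_K^2,\qquad F_y(f)=\|f-y\|_l^2+\lambda_1Q(f).
$$
This is the scheme (2.2) of [8], and $\lambda_1=0$ gives RLS. The minimizer is characterized by
$$
A(f,\phi):=\langle f,\phi\rangle_l+\lambda_1Q(f,\phi)+\lambda_2\langle f,\phi\rangle_K=\langle y,\phi\rangle_l,\qquad \phi\in\mathcal H_K. \tag{2.2}
$$
For the observed labels we call it $f_z$. With $\pi$ denoting clipping to $[-2,2]$, we study
$$
\mathcal R(l,u)=\inf_{\lambda_1\ge0,\ \lambda_2>0}E\|f_z-f_\rho\|_2^2,\qquad \mathcal R_{\rm clip}(l)=\inf_{\lambda_1=0,\ \lambda_2>0}E\|\pi f_z-f_\rho\|_2^2 .
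$$
Thus the parameters may depend on $\rho$, $l$ and $u$, but not on the sample.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $K$, $\rho$ and $\sigma$, but never on $l,u,\lambda_1,\lambda_2$. We always assume that $l$ exceeds such a constant.

## 3 Problem setting

We consider input spaces with two components.

**(A1)** We have $d\ge3$, and $X$ is the disjoint union of $X_1=[0,1]^d$ and a compact set $X_0$ with $\rho_X(X_0)>0$. On $X_1$, the measure $\rho_X$ has a density bounded above and away from zero. Moreover $y=f_\rho(x)+\xi$, where $|f_\rho|\le1$ and $\xi$ is a fair sign independent of $x$.

For a function $f$ on $X$, write $f^0=f1_{X_0}$ and $f^1=f1_{X_1}$.

**(A2)** The kernel vanishes on $X_0\times X_1$. Hence $\mathcal H_K=\mathcal H_0\oplus\mathcal H_1$ orthogonally, where $\mathcal H_j$ consists of the functions supported in $X_j$. The space $\mathcal H_1$ is the Sobolev space $H^m(X_1)$ with an equivalent norm, for some real $m>d/2$.

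Put $p=d/(2m)\in(0,1)$. The regularization error and the capacity on $X_0$ are measured by
$$
\mathcal D_0(t)=\min_{g\in\mathcal H_0}\big\{\|g-f_\rho^0\|_2^2+t\|g\|_K^2\big\},\qquad \mathcal N_0(t)=1+\sup_{0\ne g\in\mathcal H_0}\frac{\|g\|_\infty^2}{\|g\|_{[t]}^2}.
$$
Let $g_t$ attain the minimum.

**(A3)** For some $0<\alpha<1$ and $0<p_0<\min\{\alpha,p\}$, we have $\mathcal D_0(t)\asymp t^\alpha$ and $\mathcal N_0(t)\lesssim t^{-p_0}$ for $0<t\le1$.

**(A4)** The function $f_\rho$ is not almost everywhere constant, and $L_wf_\rho=0$ on $X_1$.

Condition (A4) says that the expected label of a clutter point is the $W$-weighted average of the expected labels. It does not restrict the shape of the signal on $X_0$.

**Lemma 3.1.** *Let $\rho_X$ be as in* (A1). *Every measurable $f:X_0\to[-1,1]$ has a unique bounded extension to $X$ with $L_wf=0$ on $X_1$. The extension takes values in $[-1,1]$ and is $C^\infty$ on $X_1$. If it is constant on $X_1$, it is almost everywhere constant on $X$.*

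*Proof.* The condition reads
$$
f(x)=\frac{\int W(x,x')f(x')\,d\rho_X(x')}{\int W(x,x')\,d\rho_X(x')},\qquad x\in X_1.
$$
As a map of $f^1$, the right side preserves the bound $1$ and is a contraction in the supremum norm, with factor at most $1-w_0\rho_X(X_0)$. It is also a smooth function of $x\in\mathbb R^d$.

If $f=c$ on $X_1$, the Gaussian convolution of the measure $(f-c)\rho_X$ vanishes on $X_1$. By analyticity it vanishes everywhere, and taking Fourier transforms gives $(f-c)\rho_X=0$. □

From now on (A1)–(A4) are in force. In particular $f_\rho^1\in\mathcal H_1$. The Gagliardo–Nirenberg inequality on the cube gives
$$
\|g\|_\infty\lesssim\|g\|_2^{1-p}\|g\|_K^{p},\qquad g\in\mathcal H_1. \tag{3.1}
$$
Together with (A3), this yields
$$
\|g\|_\infty^2\lesssim t^{-p}\|g\|_{[t]}^2,\qquad g\in\mathcal H_K,\quad 0<t\le1. \tag{3.2}
$$
Define
$$
\lambda_*=l^{-1/(\alpha+p)},\qquad r_l=l^{-\alpha/(\alpha+p)}=\lambda_*^\alpha=\lambda_*^{-p}/l. \tag{3.3}
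$$

Let $\chi_i$ be the minimizer of $J_y$ when $y$ is the $i$-th unit vector, and let $\bar f=\sum_{i\le l}f_\rho(x_i)\chi_i$ be the minimizer for noiseless labels. Since $f_z=\bar f+\sum_i\xi_i\chi_i$, we have the error decomposition
$$
E\|f_z-f_\rho\|_2^2=E\|\bar f-f_\rho\|_2^2+\sum_{i\le l}E\|\chi_i\|_2^2. \tag{3.4}
$$
By the Cauchy–Schwarz inequality, $\|\bar f\|_2^2\le l\sum_i\|\chi_i\|_2^2$. Hence, for any kernel and any graph,
$$
E\|f_z-f_\rho\|_2^2\ge\frac1lE\big(\|\bar f-f_\rho\|_2^2+\|\bar f\|_2^2\big)\ge\frac{\|f_\rho\|_2^2}{2l}. \tag{3.5}
$$

Section 4 bounds the error from above, and Section 5 bounds it from below. The examples are constructed in Section 6.

## 4 Estimate of the error from above

### 4.1 Sampling inequalities and cardinal functions

The first lemma is standard.

**Lemma 4.1.** *Let $\mathcal G$ be $\mathcal H_0$, $\mathcal H_1$ or $\mathcal H_K$, and let $n\in\{l,N\}$. Suppose that $B\ge1$ and $\|g\|_\infty^2\le B\|g\|_{[t]}^2$ on $\mathcal G$.*

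(a) *With probability at least $1-16B\exp(-n/(18B))$, all $g\in\mathcal G$ and $t'\ge t$ satisfy*
$$
\tfrac12\|g\|_{[t']}^2\le\|g\|_n^2+t'\|g\|_K^2\le\tfrac32\|g\|_{[t']}^2. \tag{4.1}
$$

(b) *For bounded $\varphi$, with suprema over $\{g\in\mathcal G:\|g\|_{[t]}\le1\}$,*
$$
E\sup\langle\xi,g\rangle_l^2\le B/l,\qquad E\sup\big(\langle\varphi,g\rangle_n-\langle\varphi,g\rangle_2\big)^2\le\|\varphi\|_\infty^2B/n.
$$

*Proof.* Let $\zeta(x)$ represent evaluation at $x$ in $(\mathcal G,\|\cdot\|_{[t]})$, so that $\|\zeta(x)\|_{[t]}^2\le B$. Part (b) is the variance formula for a mean of independent random vectors.

For (a) we use the matrix Bernstein inequality [21, Theorem 7.3.1]. If $S_j$ are independent centered symmetric matrices with $\|S_j\|\le B$ and $\sum ES_j^2\preceq V$, then
$$
\operatorname{Prob}\Big\{\Big\|\sum S_j\Big\|\ge a\Big\}\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-a^2/2}{\|V\|+Ba/3}\Big),\qquad a\ge\|V\|^{1/2}+B/3.
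$$
We may assume $n\ge18B$. By exhausting $\mathcal G$ with increasing subspaces, we may also assume that it has finite dimension.

The operator $T=E\,\zeta\otimes\zeta$ satisfies $T\preceq I$ and $\operatorname{tr}T\le B$. Take $S_j=\zeta(x_j)\otimes\zeta(x_j)-T$, $a=n/2$ and $V=nB(T+\Pi)$, where $\Pi$ is an orthogonal projection of rank one. Then $nB\le\|V\|\le2nB$ and $\operatorname{tr}V/\|V\|\le2B$. With the stated probability, $\big|\|g\|_n^2-\|g\|_2^2\big|\le\frac12\|g\|_{[t]}^2$ for all $g$, which implies (4.1). □

Fix a smooth function $b$ supported in the unit ball with $b(0)=1$, and let $m'=\lceil m\rceil$. By Plancherel's theorem, for $g\in C_c^\infty(\mathbb R^d)$ and $0<h\le1$,
$$
\|g1_{X_1}\|_{[h^{2m}]}^2\lesssim\sum_{|\nu|\le m'}h^{2|\nu|}\int_{\mathbb R^d}|\partial^\nu g|^2. \tag{4.2}
$$
In particular, for $0<t\le1$ and $h=t^{1/(2m)}$, the bump $b_{x,t}=b((\cdot-x)/h)1_{X_1}$ satisfies
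$$
\|b_{x,t}\|_{[t]}^2\lesssim h^d=t^p. \tag{4.3}
$$

Random points can be very close to each other. The next lemma shows that, for $d\ge3$, interpolating at them is on average no more expensive than placing such bumps.

**Lemma 4.2.** *Let $n\le N$ and $0<t^p\le1/n$. There are functions $\psi_i\in\mathcal H_1$ and numbers $\Lambda_i\ge0$, $i\le n$, which depend only on $x_1,\dots,x_n$ and vanish when $x_i\in X_0$, with the following properties. Almost surely, $\psi_i(x_j)=\delta_{ij}$ whenever $x_i\in X_1$ and $j\le n$. Moreover,*
$$
E\Lambda_i\lesssim1,\qquad\Big\|\sum_ic_i\psi_i\Big\|_{[t]}^2\lesssim t^p\sum_ic_i^2\Lambda_i\quad\text{for all }c\in\mathbb R^n.
$$

*Proof.* Let $h=t^{1/(2m)}$. For $x_i\in X_1$, let $I_i$ be the set of $j\le n$, $j\ne i$, with $x_j\in X_1$ and $|x_i-x_j|\le2h$. Let $n_i=|I_i|$. Define
$$
\psi_i(x)=b\Big(\frac{x-x_i}h\Big)\prod_{j\in I_i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad\Lambda_i=\prod_{j\in I_i}\Big(\frac{6h}{|x_i-x_j|}\Big)^2.
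$$
Multiplied by $1_{X_1}$, this function has the interpolation property.

On the support of the bump, the $j$-th affine factor and $h$ times its gradient are bounded by $3h/|x_i-x_j|$. By Leibniz's rule, for $|\nu|\le m'$,
$$
(1+n_i)\,h^{2|\nu|}|\partial^\nu\psi_i|^2\lesssim(1+n_i)^{2m'+1}4^{-n_i}\Lambda_i\lesssim\Lambda_i.
$$
A point in the support of $\psi_i$ lies in at most $1+n_i$ of the supports. Hence
$$
\Big|\sum_ic_i\partial^\nu\psi_i\Big|^2\le\sum_i(1+n_i)c_i^2|\partial^\nu\psi_i|^2,
$$
and (4.2) gives the norm bound. Finally, by independence and because $d\ge3$,
$$
E(\Lambda_i\mid x_i)\le\Big(1+C\int_{|v|\le2h}\frac{h^2}{|v|^2}\,dv\Big)^{n}\le(1+C'h^d)^n\lesssim1.\qquad\square
$$

### 4.2 The upper bounds

**Proposition 4.3.** (a) *For every $q\ge1$ there is a constant $C_q\geq 1$ with the following property. Put $\tau=\lambda_2/\lambda_1$, and suppose that*
$$
\lambda_2\ge l^{-q},\qquad0<\lambda_1\le\frac1{C_q},\qquad C_q\,\mathcal N_0(\lambda_2)\log l\le l,\qquad\frac{C_q\log l}N\le\tau^p\le\frac1l.
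$$
*Then, with a constant that may also depend on $q$,*
$$
E\|f_z-f_\rho\|_2^2\lesssim\mathcal D_0(\lambda_2)+\frac{\mathcal N_0(\lambda_2)}l+\lambda_1^2+l\tau^p. \tag{4.4}
$$

(b) *For $\lambda_1=0$ and $\lambda_2=\lambda_*$, we have $E\|f_z-f_\rho\|_2^2\lesssim r_l$.*

The last term of (4.4) is the total volume of the spikes. It replaces the variance $\lambda_2^{-p}/l$ of RLS on the cube, and it decreases as $\lambda_2$ decreases.

*Proof.* (a) Consider the event that at least a fraction $\rho_X(X_0)/2$ of the $N$ inputs lies in $X_0$, and that (4.1) holds for
$$
(\mathcal G,t,n)=(\mathcal H_0,\lambda_2,l),\quad(\mathcal H_0,\lambda_2,N),\quad(\mathcal H_1,\tau,N).
$$
Since $\tau\ge l^{-q}$, Lemma 4.1, (3.1) and Hoeffding's inequality show that it fails with probability $O(l^{-q-1})$ when $C_q$ is large. As $\lambda_2\|f_z\|_K^2\le J_y(0)\le4$, its failure contributes $O(1/l)$ to the error. We work on this event and put $e=f_z-f_\rho$.

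We first consider $X_0$. Let $g=g_{\lambda_2}$ and $\phi=f_z^0-g$. By (2.2),
$$
\|\phi\|_l^2+\lambda_2\|\phi\|_K^2=\langle f_\rho^0-g,\phi\rangle_l+\langle\xi,\phi\rangle_l-\lambda_2\langle g,\phi\rangle_K-\lambda_1Q(f_z,\phi).
$$
Let $Z$ be the supremum of $\langle\xi,\cdot\rangle_l$ over the unit ball of $(\mathcal H_0,\|\cdot\|_{[\lambda_2]})$, and put
$$
U=\mathcal D_0(\lambda_2)+\|f_\rho^0-g\|_l^2+\|f_\rho^0-g\|_N^2+Z^2.
$$
Then $EU\le3\mathcal D_0(\lambda_2)+\mathcal N_0(\lambda_2)/l$. By (2.1), (4.1) and the Cauchy–Schwarz inequality, $\|\phi\|_{[\lambda_2]}^2\lesssim U+\lambda_1^2\|f_z\|_N^2$. Therefore
$$
\|e^0\|_2^2+\|e^0\|_N^2\lesssim U+\lambda_1^2\big(1+\|e\|_N^2\big). \tag{4.5}
$$

Next we consider $X_1$. Apply Lemma 4.2 with $n=l$ and $t=\tau$, and let $\psi=\sum_{i\le l}\xi_i\psi_i$. The function $f_z^0+f_\rho^1+\psi$ agrees with $f_z$ on $X_0$ and fits every label in $X_1$ exactly. Comparing it with $f_z$ in $J_y$ and dividing by $\lambda_1$ gives
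$$
Q(e^1)+\tau\|f_z^1\|_K^2\le Q(\psi)+2Q(f_\rho+e^0,\psi-e^1)+\tau\|f_\rho^1+\psi\|_K^2.
$$
The edges between the two components give $Q(e^1)\ge\frac12w_0\rho_X(X_0)\|e^1\|_N^2$. Since $\psi-e^1$ is supported in $X_1$,
$$
|Q(f_\rho+e^0,\psi-e^1)|\le\big(\|(L_Nf_\rho)^1\|_N+\|e^0\|_N\big)\|\psi-e^1\|_N.
$$
Using (4.1), we obtain
$$
\|e^1\|_2^2+\|e^1\|_N^2\lesssim\|e^1\|_N^2+\tau\|e^1\|_K^2\lesssim\|e^0\|_N^2+U', \tag{4.6}
$$
where $U'=\|(L_Nf_\rho)^1\|_N^2+\|\psi\|_N^2+\tau\|\psi\|_K^2+\tau$.

Given $x_i\in X_1$, the terms of $L_Nf_\rho(x_i)$ are independent and bounded, and they are centered by (A4). Hence $E\|(L_Nf_\rho)^1\|_N^2\le4/N$. The unlabeled points are independent of $\psi$, so $E\|\psi\|_N^2\le l/N+E\|\psi\|_2^2$. Lemma 4.2 now gives $EU'\lesssim l\tau^p$.

Combining (4.5) and (4.6), we have
$$
\|e\|_2^2+\|e\|_N^2\lesssim U+U'+\lambda_1^2+\lambda_1^2\|e\|_N^2.
$$
The last term is absorbed when $C_q$ is large. Taking expectations proves (4.4).

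(b) Repeat the argument for (4.5) on $\mathcal H_K$, with $\lambda_1=0$ and $g=g_{\lambda_*}+f_\rho^1$. By (3.2) we may take $B\asymp\lambda_*^{-p}=lr_l$ in Lemma 4.1, so the exceptional probability is smaller than any power of $1/l$. The resulting bound is $O(\lambda_*^\alpha+\lambda_*^{-p}/l)=O(r_l)$. □

## 5 Lower bounds and the norm of $f_z$

Throughout this section, $\psi_j$ and $\Lambda_j$ are those of Lemma 4.2 with $n=N$ and $t=N^{-1/p}$. Thus
$$
\Big\|\sum_jc_j\psi_j\Big\|_K^2\lesssim N^{1/p-1}\sum_jc_j^2\Lambda_j. \tag{5.1}
$$

### 5.1 A norm bound independent of $\lambda_2$

The bound on $\|f_z\|_K$ in [8, Proposition 5.5] grows like $\lambda_2^{-1/2}$. We need one that remains useful as $\lambda_2\to0$.

**Lemma 5.1.** *Let $\lambda_1>0$ and $y\in\mathbb R^l$, let $f$ minimize $J_y$, and put $\theta=(1+w_0l\lambda_1/N)^{-1}$. There is a vector $v\in\mathbb R^N$ such that $v_j=f(x_j)$ whenever $x_j\in X_0$, $F_y(v)\le F_y(f)$, and*
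$$
\|f^1\|_K^2\lesssim\|v\|_N^2+\theta^2N^{1/p-1}\sum_{j\le l}\Lambda_j\big(y_j^2+\|v\|_N^2\big).
$$

*Proof.* Let $v$ minimize the nonnegative quadratic $F_y$ among the vectors that agree with $f$ at the inputs in $X_0$. Define
$$
D(x)=\frac1N\sum_kW(x,x_k),\qquad a(x)=\frac1{ND(x)}\sum_kW(x,x_k)v_k.
$$
Since $D\ge w_0$ on $X$, the function $a$ and its derivatives up to order $m'$ are $O(\|v\|_N)$ on $X_1$. Hence $\|a^1\|_K\lesssim\|v\|_N$.

For $x_j\in X_1$, stationarity in $v_j$ reads
$$
\frac{1_{\{j\le l\}}}l(v_j-y_j)+\frac{\lambda_1D(x_j)}N\big(v_j-a(x_j)\big)=0.
$$
So $v_j=a(x_j)$ for $j>l$. For $j\le l$ we get $v_j-a(x_j)=\theta_j(y_j-a(x_j))$, with $\theta_j=(1+l\lambda_1D(x_j)/N)^{-1}\le\theta$. Put
$$
g=a^1+\sum_{j\le l}\theta_j\big(y_j-a(x_j)\big)\psi_j.
$$
Then $f^0+g$ takes the values $v$ on the sample. From $J_y(f)\le J_y(f^0+g)$ and $F_y(v)\le F_y(f)$ we conclude that $\|f^1\|_K\le\|g\|_K$. Now apply (5.1). □

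### 5.2 Three ranges of the parameters

A large graph penalty makes the estimator inconsistent.

**Lemma 5.2.** *There is a constant $\bar\lambda\ge1$ such that $E\|\bar f-f_\rho\|_2^2\gtrsim1$ for all $\lambda_1\ge\bar\lambda$ and $\lambda_2>0$.*

*Proof.* Put $\epsilon^2=\lambda_1^{-1}+N^{-1/p}$ and $t=\epsilon^{-2}N^{-1/p}\le1$. We can make $\epsilon$ as small as needed by taking $\bar\lambda$ and $l$ large. Let $\varphi_0=(f_\rho-c_1)1_{X_1}$, where $c_1$ is the mean of $f_\rho$ on $X_1$. By Lemma 3.1, $\|\varphi_0\|_2>0$.

By Lemma 4.1(b) with $B\asymp t^{-p}=\epsilon^{2p}N$, and by the inequalities of Markov and Hoeffding, the following hold together with probability at least $1/2$:

- at least a fraction $\rho_X(X_0)/2$ of the inputs lies in $X_0$;
- $\sum_{j\le l}\Lambda_j\lesssim l$;
- $|\langle\varphi,g\rangle_N-\langle\varphi,g\rangle_2|\lesssim\epsilon^p\|g\|_{[t]}$ for all $g\in\mathcal H_1$ and $\varphi\in\{1,\varphi_0\}$.

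We bound $\|\bar f-f_\rho\|_2$ from below on this event, and may assume that it is at most $1$.

Let $v$ be the vector of Lemma 5.1 for $\bar f$, and let $\mu=\langle\bar f,1\rangle_N$. Since $F_y(v)\le F_y(\bar f)\le J_y(0)\le1$, both $v$ and $\bar f$ have empirical variance at most $1/(w_0\lambda_1)$. They agree on a fixed fraction of the inputs, so $\|v\|_N\lesssim1+|\mu|$. As $\theta^2l/N\le1/(w_0\lambda_1)$, Lemma 5.1 gives $t\|\bar f^1\|_K^2\lesssim1+\mu^2$.

Thus $g=(\bar f-\mu)1_{X_1}$ satisfies $\|g\|_{[t]}\lesssim1+|\mu|$ and $\|g\|_N\lesssim\epsilon$. It follows that
$$
|\langle\varphi,g\rangle_2|\lesssim\epsilon^p(1+|\mu|),\qquad\varphi\in\{1,\varphi_0\}.
$$
For small $\epsilon$, the choice $\varphi=1$ gives $|\mu|\lesssim1$. The other choice then gives
$$
\big|\|\varphi_0\|_2^2+\langle\varphi_0,\bar f-f_\rho\rangle_2\big|\lesssim\epsilon^p,
$$
so $\|\bar f-f_\rho\|_2\ge\|\varphi_0\|_2/2$ for small $\epsilon$. □

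The next lemma is the source of the dependence on $u$. It shows that a typical spike has squared norm at least of order $1/N$, however small $\lambda_2$ is.

**Lemma 5.3.** *If $0\le\lambda_1\le\bar\lambda$ and $0<\lambda_2\le\lambda_*$, then $\sum_{i\le l}E\|\chi_i\|_2^2\gtrsim\min\{r_l,\,l/N\}$.*

*Proof.* Fix $i\le l$, let $y$ be the $i$-th unit vector, and condition on the event $x_i\in X_1$. Let $t=\max\{\lambda_2,l^{-1/p}\}$ and $g=b_{x_i,t}$. By (2.1) and (4.3), $EA(g,g)\lesssim1/l+t^p\lesssim t^p$. So, with conditional probability at least $1/2$,
$$
A(g,g)\lesssim t^p,\qquad\Lambda_i\lesssim1,\qquad\sum_{j\le l}\Lambda_j\lesssim l.
$$
It suffices to prove that $\|\chi_i\|_2^2\gtrsim\min\{r_l/l,1/N\}$ on this event.

Put $H=\chi_i(x_i)$. By (2.2), $A(\chi_i,\chi_i)=H/l$ and $A(\chi_i,g)=1/l$. The Cauchy–Schwarz inequality for $A$ gives
$$
H\ge\frac1{lA(g,g)}\gtrsim\frac1{lt^p}.
$$

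Suppose first that $\lambda_2\ge l^{-1/p}$. Since $\|\chi_i\|_K^2\le H/(l\lambda_2)$, inequality (3.1) applied to $\chi_i^1$ gives
$$
\|\chi_i\|_2^{2(1-p)}\gtrsim H^{2-p}(l\lambda_2)^p\gtrsim\big(\lambda_2^{-p}l^{-2}\big)^{1-p}.
$$
Hence $\|\chi_i\|_2^2\gtrsim\lambda_*^{-p}l^{-2}=r_l/l$.

Now suppose that $\lambda_2<l^{-1/p}$, so that $H\gtrsim1$. By (3.1), the bound $\|\chi_i\|_2^2\gtrsim1/N$ will follow from
$$
\|\chi_i^1\|_K^2\lesssim N^{1/p-1}. \tag{5.2}
$$
By minimality and (5.1),
$$
J_y(\chi_i)\le J_y(\psi_i)\lesssim\lambda_1/N+\lambda_2N^{1/p-1}.
$$
This proves (5.2) when $\lambda_1\le\lambda_2N^{1/p}$.

Otherwise, let $v$ be the vector of Lemma 5.1 for $\chi_i$, with mean $\bar v$. Then $F_y(v)\lesssim\lambda_1/N$, so $\sum_{j\le N}(v_j-\bar v)^2\lesssim1$ by (2.1). Also $F_y(v)\le J_y(0)=1/l$, so $\sum_{j\le l}v_j^2\le4$. These two bounds give $l\bar v^2\lesssim1$, and hence $\|v\|_N^2\lesssim1/l$. Lemma 5.1 now yields (5.2). □

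In the remaining range the signal is smoothed too much, and the graph penalty cannot cancel this bias.

**Lemma 5.4.** *If $\lambda_1\ge0$ and $\lambda_2\ge\lambda_*$, then $\|\bar f-f_\rho\|_2^2\gtrsim r_l$ with probability at least $3/4$.*

*Proof.* Let $e=\bar f-f_\rho$ and $\delta=\max\{\|e\|_2,\|e\|_l,\|e\|_N\}$. Let $t_l=(C\log l/l)^{1/p}$ with $C$ large, and let $T\ge1$ be a constant to be chosen. With probability at least $3/4$, and with constants independent of $T$, the following hold for $n\in\{l,N\}$:

- inequality (4.1) on $\mathcal H_K$ with $t=t_l$;
- $\|f_\rho^0-g_t\|_n^2\lesssim t^\alpha$ for $t\in\{t_l,T\lambda_*\}$;
- $\operatorname{Var}_N(f_\rho)\gtrsim1$.

Apply (4.1) to $\bar f-G$, where $G=g_{t_l}+f_\rho^1$, and use $\|\bar f\|_K^2\le1/\lambda_*$. This gives
$$
\delta^2\lesssim\|e\|_2^2+t_l^\alpha+t_l/\lambda_*.
$$
Here $t_l^\alpha=o(r_l)$, and $t_l/\lambda_*=(Cr_l\log l)^{1/p}=o(r_l)$ because $p<1$. It therefore suffices to show that $\delta^2\gtrsim r_l$. We may assume that $\delta$ is below a small constant, so that $\|\bar f\|_N\le2$ and $Q(\bar f)\gtrsim1$.

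Taking $\phi=\bar f$ in (2.2) gives
$$
\lambda_1Q(\bar f)+\lambda_2\|\bar f\|_K^2=-\langle e,f_\rho\rangle_l-\|e\|_l^2\le\delta. \tag{5.3}
$$
Hence $\lambda_1\lesssim\delta$. Next take $\phi=\bar f^0-g$ with $g=g_{T\lambda_*}$. Then
$$
\frac{\lambda_2}2\big(\|\bar f^0\|_K^2-\|g\|_K^2\big)\le\lambda_2\langle\bar f,\phi\rangle_K=-\langle e,\phi\rangle_l-\lambda_1Q(\bar f,\phi)\lesssim\delta\big(\delta+T^{\alpha/2}r_l^{1/2}\big).
$$
Multiply by $\lambda_*/\lambda_2\le1$, and note that $\lambda_*\|g\|_K^2\le\mathcal D_0(T\lambda_*)/T\lesssim T^{\alpha-1}r_l$. We obtain
$$
r_l\lesssim\mathcal D_0(\lambda_*)\le\|e^0\|_2^2+\lambda_*\|\bar f^0\|_K^2\lesssim\delta^2+T^{\alpha/2}\delta\,r_l^{1/2}+T^{\alpha-1}r_l.
$$
Since $\alpha<1$, the last term is absorbed for large $T$. Thus $\delta^2\gtrsim r_l$. □

The three lemmas cover all parameters. With (3.4) and (3.5), they give the following bound.

**Corollary 5.5.** *For all $u\ge0$, $\lambda_1\ge0$ and $\lambda_2>0$,*
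$$
E\|f_z-f_\rho\|_2^2\gtrsim\min\Big\{r_l,\ \frac1l+\frac l{l+u}\Big\}.
$$

### 5.3 The clipped supervised scheme

The slow rate of RLS is not caused by occasional large predictions.

**Proposition 5.6.** *We have $\mathcal R_{\rm clip}(l)\asymp r_l$.*

*Proof.* The upper bound follows from Proposition 4.3(b).

For the lower bound, let $\lambda_1=0$, $e=\bar f-f_\rho$ and $V(x)=\sum_i\chi_i(x)^2$. Given the inputs, $Y=f_z(x)-f_\rho(x)$ is a constant plus a Rademacher sum. Hence $EY^2=e(x)^2+V(x)$ and $EY^4\le3(EY^2)^2$. Since $|\pi f_z(x)-f_\rho(x)|\ge\min\{|Y|,1\}$, the Paley–Zygmund inequality gives
$$
E\|\pi f_z-f_\rho\|_2^2\ge\frac1{24}E\int\min\{e^2+V,1\}\,d\rho_X. \tag{5.4}
$$
We work on the event that (4.1) holds on $\mathcal H_K$ with $t=\lambda_*$ and $n=l$. Its probability tends to $1$.

Suppose that $\lambda_2\le\lambda_*$. For $x\in X_1$ and a constant $T\ge1$, let $g=b_{x,T\lambda_*}$. The output of RLS for the labels $g(x_i)$ is $\tilde g=\sum_ig(x_i)\chi_i$. By minimality,
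$$
\|\tilde g-g\|_l^2+\lambda_2\|\tilde g\|_K^2\le\lambda_2\|g\|_K^2.
$$
By (3.2), (4.1) and (4.3),
$$
\|\tilde g-g\|_\infty^2\lesssim\lambda_*^{1-p}\|g\|_K^2\lesssim T^{p-1}.
$$
Fix $T$ so large that $\tilde g(x)\ge1/2$. Then $1/4\le V(x)\,l\|g\|_l^2\lesssim V(x)\,l\lambda_*^p$. So $V\gtrsim r_l$ on $X_1$, and (5.4) gives the claim.

Suppose that $\lambda_2\ge\lambda_*$. By Lemma 5.4 and (5.4), it suffices to show that $\|\bar f\|_\infty\lesssim1$ with probability at least $3/4$. For $\lambda_2\ge1$ this follows from $\|\bar f\|_K\le1$.

For $\lambda_2\le1$, note that RLS acts separately on the two components. Compare $\bar f^0$ with $g_{\lambda_2}$, and $\bar f^1$ with $f_\rho^1$. Minimality, Markov's inequality and (4.1) give, with probability at least $3/4$,
$$
\|\bar f^0-g_{\lambda_2}\|_{[\lambda_2]}^2\lesssim\lambda_2^\alpha,\qquad\|\bar f^1-f_\rho^1\|_{[\lambda_2]}^2\lesssim\lambda_2.
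$$
The squared supremum norms of these differences are therefore $O(\lambda_2^{\alpha-p_0})$ and $O(\lambda_2^{1-p})$. Finally, (A3) gives $\|g_t-g_{2t}\|_\infty^2\lesssim t^{\alpha-p_0}$ for $t\le1/2$. Dyadic summation shows that $\sup_{t\le1}\|g_t\|_\infty<\infty$. □

## 6 The learning curves

Recall the hypotheses of [8]. The outputs are bounded and $f_\rho$ is not constant. The kernel has *complexity exponent* $s$: the unit ball of $\mathcal H_K$ has $\eta$-entropy $O(\eta^{-s})$ in $C(X)$. A *source condition of order $\alpha'$* holds: $f_\rho\in S_K^{\alpha'/2}(L^2_{\rho_X})$, where $S_K$ is the integral operator of $K$.

Under (A1)–(A4), the regularization error $\min_g\{\|g-f_\rho\|_2^2+t\|g\|_K^2\}$ has order $t^\alpha$. The projection of $f_\rho$ onto the eigenvalues of $S_K$ in $[0,t]$ thus has squared norm $O(t^\alpha)$. Dyadic summation gives the source condition of every order $\alpha'<\alpha$.

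In both examples $X_0$ is a circle at distance more than $1$ from the cube, and $\rho_X$ is the equal mixture of the two uniform distributions. In terms of Fourier coefficients, the norm of $\mathcal H_0$ satisfies $\|g\|_K^2\asymp\sum_{n\in\mathbb Z}|\hat g_n|^2/\mu_n$ for some weights $\mu_n$. Let $\hat f_n$ be the coefficients of $f_\rho^0$. The Cauchy–Schwarz inequality and coordinatewise minimization give
$$
\mathcal N_0(t)\lesssim1+\sum_n\min\{1,\mu_n/t\},\qquad\mathcal D_0(t)\asymp\sum_n|\hat f_n|^2\min\{1,t/\mu_n\}. \tag{6.1}
$$
We prescribe $f_\rho$ on the circle, scale it so that $|f_\rho|\le1$, extend it by Lemma 3.1, and add the noise of (A1).

The unit ball of $H^r$ in dimension $k<2r$ has entropy $O(\eta^{-k/r})$ in the supremum norm [5]. In both examples $\mathcal H_0$ embeds in a Sobolev space of order at least $1/(2p)$ on the circle, so $K$ has complexity exponent $2p$.

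**Theorem 6.1.** *Let $0<\alpha<1$, $0<s<2$ and $\sigma>0$, and put $\gamma=2\alpha/(2\alpha+s)$. There are a compact set $X\subset\mathbb R^3$, a Mercer kernel with complexity exponent $s$, and a distribution with $|y|\le2$, whose nonconstant regression function satisfies the source condition of every order below $\alpha$, such that for all large $l$ and all $u\ge0$,*
$$
\min\Big\{l^{-\gamma},\ \frac1l+\frac l{l+u}\Big\}\ \lesssim\ \mathcal R(l,u)\ \lesssim\ \min\Big\{l^{-\gamma},\ \Big(\frac1l+\frac l{l+u}\Big)\log l\Big\}.
$$
*The best expected error of RLS, with or without clipping, has order $l^{-\gamma}$.*

*Proof.* Take $d=3$ and $m=3/s$, so that $p=s/2$ and $r_l=l^{-\gamma}$. On the cube use the Matérn kernel whose space is $H^m$, and between the components set $K=0$. On the circle, with angle $\vartheta$, take
$$
K(\vartheta,\vartheta')=\sum_{n\in\mathbb Z}2^{-|n|}\cos n(\vartheta-\vartheta'),\qquad f_\rho(\vartheta)=c\sum_{n\ge1}2^{-\alpha n/2}\cos n\vartheta.
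$$
By (6.1), $\mathcal N_0(t)\lesssim1+\log(1/t)$ and $\mathcal D_0(t)\asymp t^\alpha$. So (A1)–(A4) hold. Corollary 5.5 and Propositions 4.3(b) and 5.6 give the lower bound, the upper bound $l^{-\gamma}$, and the statement about RLS.

For the other upper bound let $q=1/\alpha+2/p$. If $N<C_ql\log l$, there is nothing more to prove. Otherwise choose
$$
\tau^p=\max\Big\{l^{-2},\frac{C_q\log l}N\Big\},\qquad\lambda_1=l^{-1/\alpha},\qquad\lambda_2=\tau\lambda_1\ge l^{-q}.
$$
Proposition 4.3(a) applies. The first three terms of (4.4) are $O(\log l/l)$, and the last is $O(1/l+l\log l/N)$. □

The gain does not depend on using different kernels on the two components.

**Theorem 6.2.** *Let $\beta>1/2$, $d\ge7\beta+1$ and $\sigma>0$. Let $K(x,x')=\phi_{d,d}(|x-x'|)$ be the Wendland kernel of support radius $1$ on $\mathbb R^d$. Let $\rho$ be constructed as above from $f_\rho(\vartheta)=c\sum_{n\ge1}n^{-\beta-1/2}\cos n\vartheta$. Then, for all large $l$ and all $u\ge0$,*
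$$
\mathcal R(l,0)\asymp\mathcal R_{\rm clip}(l)\gtrsim l^{-3\beta/(3\beta+d)},\qquad\mathcal R(l,u)\lesssim l^{-2\beta/(2\beta+1)}+\frac{l\log l}{l+u}.
$$
*Moreover, the rate $l^{-2\beta/(2\beta+1)}$ can be attained by LapRLS only if $u\gtrsim l^{1+2\beta/(2\beta+1)}$.*

*Proof.* The space of $\phi_{d,k}$ on $\mathbb R^d$ is $H^{(d+1)/2+k}(\mathbb R^d)$ [22, Theorem 10.35]. So (A2) holds with $m=(3d+1)/2$ and $p=d/(3d+1)$. The restriction of this kernel to a smooth closed curve generates the Sobolev space of order $m-(d-1)/2=d+1$ [9]. Thus (6.1) applies with $\mu_n=(1+|n|)^{-2d-2}$, and (A3) holds with
$$
p_0=\frac1{2d+2},\qquad\alpha=\frac\beta{d+1}.
$$
Since $(d+1)p\ge d/3$, we have $r_l\ge l^{-3\beta/(3\beta+d)}$. Corollary 5.5 and Propositions 4.3(b) and 5.6 give the first and the last assertions.

For the upper bound put $\gamma_0=2\beta/(2\beta+1)$ and $q=(2d+2)/(2\beta+1)$. We may again assume that $N\ge C_ql\log l$. Choose
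$$
\lambda_2=l^{-q},\qquad\tau^p=\max\Big\{l^{-1-\gamma_0},\frac{C_q\log l}N\Big\},\qquad\lambda_1=\lambda_2/\tau.
$$
Then $\mathcal D_0(\lambda_2)+\mathcal N_0(\lambda_2)/l\lesssim l^{-\gamma_0}$. Also $\lambda_1\le l^{-a/(2\beta+1)}$, where
$$
a=2d+2-(4\beta+1)(3+1/d)\ge2d-12\beta-2\ge\beta.
$$
Hence $\lambda_1^2\le l^{-\gamma_0}$, and (4.4) completes the proof. □

**Remark 6.3.** A polynomial gain also occurs when $f_\rho\in\mathcal H_K$. Let $X_0$ consist of two atoms, on which $K$ is the identity matrix and $f_\rho$ takes the values $1$ and $-1$. Then $\mathcal N_0(t)\lesssim1$ and $\mathcal D_0(t)\lesssim t$. Proposition 4.3(a) does not use (A3). With $\lambda_1=1/l$ and $\tau$ as in Theorem 6.1, it gives $\mathcal R(l,u)\lesssim1/l+l\log l/(l+u)$.

Section 5 remains valid with $\alpha=2$ in (3.3). In Lemma 5.4, take $G=f_\rho$ and read $\delta\gtrsim\lambda_*$ directly from (5.3). In the lower bound of Proposition 5.6, use $\|\bar f\|_K\le\|f_\rho\|_K$. We do not claim the upper bound of that proposition in this case. The conclusion is $\mathcal R_{\rm clip}(l)\gtrsim l^{-2/(2+p)}$.

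These results compare LapRLS with RLS on fixed distributions. They are not a minimax separation from all supervised methods, since such a method could treat the two components differently. If (A4) is weakened to $f_\rho^1\in\mathcal H_1$, the proof of (4.4) gives the same bound with the extra term $\|(L_wf_\rho)^1\|_2^2$. We have not shown that harmonicity is necessary for a gain. It also remains to remove the factor $\log l$, and to treat kernels that couple the two components.

## References

1 Azizyan M, Singh A, Wasserman L. Density-sensitive semisupervised inference. Ann Statist, 2013, 41: 751–771

2 Bartlett P L, Long P M, Lugosi G, et al. Benign overfitting in linear regression. Proc Natl Acad Sci USA, 2020, 117: 30063–30070

3 Belkin M, Hsu D, Mitra P. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. ArXiv:1806.05161, 2018

4 Belkin M, Niyogi P, Sindhwani V. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. J Mach Learn Res, 2006, 7: 2399–2434

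5 Birman M S, Solomyak M Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math USSR-Sb, 1967, 2: 295–317

6 Buchholz S. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In: Proceedings of the 35th Conference on Learning Theory, 2022

7 Cabannes V, Pillaud-Vivien L, Bach F, et al. Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning. ArXiv:2009.04324, 2020

8 Cao Y, Chen D R. Generalization errors of Laplacian regularized least squares regression. Sci China Math, 2012, 55: 1859–1868

9 Fuselier E, Wright G B. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. SIAM J Numer Anal, 2012, 50: 1753–1776

10 Haas M, Holzmüller D, von Luxburg U, et al. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. Adv Neural Inform Process Syst, 2023, 36

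11 Johnson R, Zhang T. On the effectiveness of Laplacian normalization for graph semi-supervised learning. J Mach Learn Res, 2007, 8: 1489–1517

12 Lafferty J, Wasserman L. Statistical analysis of semi-supervised regression. Adv Neural Inform Process Syst, 2007, 20: 801–808

13 Mey A, Viering T, Loog M. A distribution dependent and independent complexity analysis of manifold regularization. ArXiv:1906.06100, 2019

14 Nadler B, Srebro N, Zhou X. Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. Adv Neural Inform Process Syst, 2009, 22

15 Niyogi P. Manifold regularization and semi-supervised learning: Some theoretical analyses. J Mach Learn Res, 2013, 14: 1229–1250

16 Oberman A M. Fast rates for semi-supervised learning via data-augmentation graph regularization. ArXiv:2607.07513, 2026

17 Rakhlin A, Zhai X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In: Proceedings of the 32nd Conference on Learning Theory, 2019

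18 Rastogi A, Sampath S. Manifold regularization based on Nyström type subsampling. ArXiv:1710.04872, 2017

19 Singh A, Nowak R, Zhu X. Unlabeled data: Now it helps, now it doesn't. Adv Neural Inform Process Syst, 2008, 21: 1513–1520

20 Steinwart I, Hush D, Scovel C. Optimal rates for regularized least squares regression. In: Proceedings of the 22nd Conference on Learning Theory, 2009

21 Tropp J A. An introduction to matrix concentration inequalities. Found Trends Mach Learn, 2015, 8: 1–230

22 Wendland H. Scattered Data Approximation. Cambridge: Cambridge University Press, 2005
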